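# A Short Proof of Efficient Safe Exploration via Primal-Dual Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit safe reinforcement learning in episodic constrained Markov decision processes with linear transition kernels and bandit feedback. Ding, Wei, Yang, Wang, and Jovanović showed that their algorithm OPDOP has regret and constraint violation $\tilde O(dH^{2.5}\sqrt T)$, for feature dimension $d$, horizon $H$, and $T$ steps. We give a short proof of this theorem, for the same algorithm and with explicit constants. One supermartingale controls both the confidence sets and the expected exploration bonuses. One inequality, valid for all comparison policies at once, then yields both guarantees. The only results we quote are Hoeffding's lemma and Ville's inequality. We also make explicit three conventions that the original proof uses but its printed statement does not reflect, and we show that the statement is false without any one of them.

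## 1 Introduction

In safe reinforcement learning, an agent collects reward in an unknown environment while respecting a safety requirement. A constrained Markov decision process (CMDP) [2] expresses this requirement as a lower bound on the expected total utility. The agent has to learn the constraint as it acts, so it is judged by both its regret and its cumulative constraint violation.

Ding, Wei, Yang, Wang, and Jovanović [6] bounded both quantities by $\tilde O(dH^{2.5}\sqrt T)$ under linear function approximation, using Optimistic Primal-Dual Proximal Policy Optimization (OPDOP). Their proof has three layers:

- Estimation uses a self-normalized concentration theorem, a martingale decomposition along trajectories, the Azuma–Hoeffding inequality, and the elliptical potential lemma.
- Policy improvement uses a pushback lemma, Pinsker's inequality, and a perturbation bound for the KL divergence.
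- Feasibility uses strong duality, a bound on the optimal multiplier, convexity of the set of occupancy measures, and a sensitivity lemma.

This paper addresses the following question.

**Can the guarantees of OPDOP be proved directly, without this machinery?**

**Contribution.** We prove the main theorem of [6] through three short lemmas, using none of the results just listed. Two observations account for most of the saving.

First, the determinant of the design matrix normalizes two supermartingales. One tracks the regression error and the other tracks the *expected* confidence widths. Their product is again a supermartingale, and one maximal inequality for it is the entire probabilistic part of the proof.

Second, the resulting primal-dual inequality holds for all comparison policies on a single event. We may therefore compare the learner with its own policies and with the Slater policy. A suitable average of these comparisons removes the multiplier and leaves the violation bound.

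**Related Work.** The closest analyses are those of Efroni, Mannor, and Pirotta [8] for tabular CMDPs, Ghosh, Zhou, and Shroff [12] for a value-based method in linear CMDPs, and Jain et al. [14] for a general reduction to primal and dual regret. All three obtain feasibility from strong duality. Y. Ding and Lavaei [7] shorten the policy improvement step for a variant of OPDOP without mixing, and keep strong duality under the Slater condition. Yu, Bae, and Lee [18] avoid strong duality by changing the dual update and adding a drift analysis. Their algorithm also handles adversarial rewards.

Our tools have known origins. Cotter, Jiang, and Sridharan [5, Theorem 1] derive near-feasibility from an approximate equilibrium of the Lagrangian game without convexity, and our final step is a variant of their result. The first factor of our supermartingale is the Gaussian mixture behind the confidence sets of [1], written as an integral over the parameter as in [10, 15]. The second factor combines the determinant identity behind the elliptical potential lemma [1] with the classical exponential comparison of a sum and its conditional means [11]. The value identity is from [3, 16], and the use of an experts algorithm at each state is from [9]. The primal and dual estimates are the standard ones for exponential weights [4, 13] and online gradient descent [19]. What we add is the product supermartingale and the resulting direct proof for OPDOP. We claim no new rate.

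## 2 Problem Setup

The CMDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, and transition kernels $\mathbb P_h$. Its rewards and utilities $r_h,g_h:\mathcal S\times\mathcal A\to[0,1]$ are deterministic. Every episode starts at $x_1$. In episode $k\in[K]$, the agent follows a Markov policy $\pi^k$, visits the pairs $(x_h^k,a_h^k)$, and observes $r_h$ and $g_h$ only at those pairs. We put $T=HK$.

The symbol $\diamond$ stands for $r$ or $g$. We write
$$
V_\diamond^\pi=\mathbb E_\pi\sum_{h=1}^H\diamond_h(x_h,a_h),\qquad \mathbb P_hV(x,a)=\int V(x')\,\mathbb P_h(dx'\mid x,a).
$$
Throughout, $\mathbb E_\pi$ integrates over a fresh trajectory of $\pi$ from $x_1$, with everything computed by the algorithm held fixed. It is thus defined even when $\pi$ depends on the whole run.

**Learning Performance.** Given $b\in(0,H]$, let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. Define
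$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_r^{\pi^\star}-V_r^{\pi^k}\big),\qquad
\mathrm{Violation}(K)=\Big[\sum_{k=1}^K\big(b-V_g^{\pi^k}\big)\Big]_+ .
$$
The Lagrangian is $\mathcal L(\pi,y)=V_r^\pi+y(V_g^\pi-b)$.

**Assumption 1 (Slater Condition).** Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}\ge b+\gamma$, where $\gamma>0$.

In particular, $\gamma\le H$.

**Linear Function Approximation.** The agent knows two feature maps, $\psi(x,a,x')$ and $\varphi(x,a)$, each of dimension at most $d$.

**Assumption 2.** For some vectors $\theta_h,\theta_{r,h},\theta_{g,h}$ of Euclidean norm at most $\sqrt d$,
$$
\mathbb P_h(dx'\mid x,a)=\langle\psi(x,a,x'),\theta_h\rangle\,dx',\qquad \diamond_h(x,a)=\langle\varphi(x,a),\theta_{\diamond,h}\rangle .
$$
For all $(x,a)$ and all measurable $V:\mathcal S\to[0,H]$,
$$
\Big\|\int\psi(x,a,x')V(x')\,dx'\Big\|\le\sqrt d\,H,\qquad \|\varphi(x,a)\|\le\sqrt d .
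$$

## 3 The OPDOP Algorithm

We recall the algorithm of [6], with mixing weight $1/K$ and ridge parameter $1$, as in their theorem. Its other parameters are $\alpha,\eta,\beta$, and $\chi=2H/\gamma$. The initialization makes $\pi^1$ uniform and $Y^1=0$. The updates use estimates $Q^k_{\diamond,h}$ and $V^k_{\diamond,h}$ defined below. We abbreviate $\hat V_\diamond^k=V^k_{\diamond,1}(x_1)$.

**Policy Improvement.** With $q_h^k=Q_{r,h}^k+Y^kQ_{g,h}^k$, the next policy is
$$
\pi_h^{k+1}(a\mid x)\propto\tilde\pi_h^k(a\mid x)\,e^{\alpha q_h^k(x,a)},\qquad
\tilde\pi_h^k=\Big(1-\frac1K\Big)\pi_h^k+\frac1K\,\mathrm{Unif}(\mathcal A).\tag{1}
$$

**Dual Update.** The next multiplier is
$$
Y^{k+1}=\mathrm{Proj}_{[0,\chi]}\big(Y^k+\eta(b-\hat V_g^k)\big).\tag{2}
$$

**Policy Evaluation.** Set $V^k_{\diamond,H+1}=0$ and proceed backward in $h$. Each pair $(\diamond,h)$ has two ridge regressions, so there are $4H$ in all.

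| Regression | Feature $f^k(x,a)$ | Response $o^k$ | Parameter $w^\star$ | Target $\langle f^k,w^\star\rangle$ |
|---|---|---|---|---|
| payoff | $\varphi(x,a)$ | $\diamond_h(x_h^k,a_h^k)$ | $\theta_{\diamond,h}$ | $\diamond_h$ |
| transition | $\int\psi(x,a,x')V^k_{\diamond,h+1}(x')\,dx'$ | $V^k_{\diamond,h+1}(x^k_{h+1})$ | $\theta_h$ | $\mathbb P_hV^k_{\diamond,h+1}$ |

For either regression, let $X^k=f^k(x_h^k,a_h^k)$ and
$$
\Lambda^k=I+\sum_{\tau<k}X^\tau(X^\tau)^\top,\qquad w^k=(\Lambda^k)^{-1}\sum_{\tau<k}X^\tau o^\tau .
$$
Writing $\|u\|_\Lambda^2=u^\top\Lambda u$, define the width and the upper estimate, both functions of $(x,a)$, by
$$
z^k=\|f^k\|_{(\Lambda^k)^{-1}},\qquad U^k=\langle f^k,w^k\rangle+\beta z^k .
$$
The two upper estimates are added and truncated:
$$
Q^k_{\diamond,h}=\mathrm{Proj}_{[0,H-h+1]}\big(U^k_{\rm pay}+U^k_{\rm tr}\big),\qquad
V^k_{\diamond,h}(x)=\big\langle Q^k_{\diamond,h}(x,\cdot),\pi_h^k(\cdot\mid x)\big\rangle.\tag{3}
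$$
The first $k-1$ episodes determine $\pi^k$, $Y^k$, and the functions $Q^k,V^k,f^k,z^k$.

## 4 Regret and Constraint Violation Analysis

**Theorem 1 (Linear Kernel MDP: Regret and Constraint Violation).** *Suppose that Assumptions 1 and 2 hold. Let $p\in(0,1)$, $\ell=\log(dT/p)$, and $C_1\ge3$. Run OPDOP with*
$$
\alpha=\frac{\sqrt{\log|\mathcal A|}}{H^2\sqrt K},\qquad \beta=C_1H\sqrt{d\ell},\qquad\eta=\frac1{\sqrt K}.
$$
*With probability at least $1-p$,*
$$
\begin{aligned}
\mathrm{Regret}(K)&\le 7(1+\gamma^{-2})H^{2.5}\sqrt{T\log|\mathcal A|}+6C_1^2\,dH^{1.5}\sqrt T\,\ell,\\
\mathrm{Violation}(K)&\le 7(\gamma+\gamma^{-1})H^{1.5}\sqrt{T\log|\mathcal A|}+18C_1^2\,dH^{1.5}\sqrt T\,\ell .
\end{aligned}\tag{4}
$$
*In particular, if $\log|\mathcal A|\le c^2d^2\ell^2$ with $c>0$, then*
$$
\mathrm{Regret}(K)\le C\,dH^{2.5}\sqrt T\,\ell,\qquad \mathrm{Violation}(K)\le C'dH^{2.5}\sqrt T\,\ell,\tag{5}
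$$
*where $C=7c(1+\gamma^{-2})+6C_1^2$ and $C'=7c(1+\gamma^{-1})+18C_1^2$.*

The bounds (5) are Theorem 1 of [6]. The statement in the arXiv version of [6] differs from its proof in three places. In each we follow the proof.

1. The statement prints $K$ in place of $\sqrt K$ in $\alpha$. The lemmas that prove it use $\sqrt K$.
2. The statement calls $C$ and $C'$ absolute. The proof treats $\gamma$ as a constant, for instance when it absorbs the term $\alpha(1+\chi)^2H^3(K+1)/2$.
3. The assumptions omit $\|\varphi\|\le\sqrt d$. The proof uses this when it bounds the log-determinant for $\varphi$ by $d\log(1+dK)$.

Section 5 shows that the printed version is false on each count.

### 4.1 Proof of Theorem 1

We state three lemmas and deduce the theorem from them. Appendix B proves the lemmas.

If $|\mathcal A|=1$, the regret and the violation vanish. If $|\mathcal A|\ge2$ and $K=1$, both are at most $H$ and (4) is immediate. From now on, let $|\mathcal A|\ge2$ and $K\ge2$. Then $\ell\ge\log2$ and $\beta\ge H$.

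**Lemma 1 (Regression Error and Expected Widths).** *Fix one of the $4H$ regressions, let $h$ be its step, and put $s_k=\mathbb E_{\pi^k}\big[\min\{1,z^k(x_h,a_h)\}^2\big]$. With probability at least $1-p/(4H)$,*
$$
\|w^k-w^\star\|^2_{\Lambda^k}+\frac{H^2}{2}\sum_{\tau<k}s_\tau\le\beta^2\qquad\text{for all }k\le K+1.\tag{6}
$$

Let $\mathcal E$ be the event that (6) holds for all $4H$ regressions. It has probability at least $1-p$. The rest of the argument is deterministic on $\mathcal E$.

**Lemma 2 (Policy Evaluation).** *On $\mathcal E$, for $\diamond\in\{r,g\}$, every $k\in[K]$, and every policy $\pi$,*
$$
V_\diamond^\pi-\hat V_\diamond^k\le\mathbb E_\pi\sum_{h=1}^H\big(Q^k_{\diamond,h}(x_h,a_h)-V^k_{\diamond,h}(x_h)\big).\tag{7}
$$
*Moreover,*
$$
\sum_{k=1}^K\big(\hat V_\diamond^k-V_\diamond^{\pi^k}\big)\le6\beta^2\sqrt K.\tag{8}
$$

Telescoping the updates (1) and (2) turns these estimates into the main inequality.

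**Lemma 3 (Primal-Dual Gap).** *On $\mathcal E$, for every policy $\pi$ and every $y\in[0,\chi]$,*
$$
\sum_{k=1}^K\big(\mathcal L(\pi,Y^k)-\mathcal L(\pi^k,y)\big)\le G(y):=7(1+\gamma^{-2})H^3\sqrt{K\log|\mathcal A|}+6(1+y)\beta^2\sqrt K.\tag{9}
$$

**Regret Analysis.** Take $\pi=\pi^\star$ and $y=0$ in (9). Since $\pi^\star$ is feasible and $Y^k\ge0$, we have $\mathcal L(\pi^\star,Y^k)\ge V_r^{\pi^\star}$. Hence $\mathrm{Regret}(K)\le G(0)$, which is the first line of (4).

**Constraint Violation Analysis.** Let $\bar Y$, $\rho$, and $v$ be the averages over $k\in[K]$ of $Y^k$, $V_r^{\pi^k}$, and $b-V_g^{\pi^k}$, respectively. We may assume $v>0$. With $y=\chi$, inequality (9) reads
$$
(V_r^\pi-\rho)+\bar Y\,(V_g^\pi-b)+\chi v\le G(\chi)/K\qquad\text{for every }\pi .
$$
Average these inequalities, giving weight $t=v/(\gamma+v)$ to $\pi=\bar\pi$ and weight $(1-t)/K$ to each of $\pi=\pi^1,\dots,\pi^K$.

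- The first term averages to $t(V_r^{\bar\pi}-\rho)\ge-Hv/\gamma=-\chi v/2$.
- The second term averages to at least $\bar Y\big(t\gamma-(1-t)v\big)=0$.

Thus $\chi v/2\le G(\chi)/K$, that is,
$$
\mathrm{Violation}(K)=Kv\le2G(\chi)/\chi .
$$
Since $\chi=2H/\gamma\ge2$, this gives the second line of (4). Finally, (5) follows from (4) and $\gamma\le H$. ∎

## 5 Further Results on the Hypotheses

The next proposition justifies the three conventions listed after Theorem 1. It plays no part in the proof of the theorem, and it is proved in Appendix C.

**Proposition 1.** *Fix $C_1\ge3$ and $c=1$. Already for $H=1$, $d=2$, and a single state, the guarantee (5) fails for every choice of constants after any one of the following changes:*

*(a) the step size is $\alpha=\sqrt{\log|\mathcal A|}/(H^2K)$;*

*(b) $C'$ is required to be independent of $\gamma$;*

*(c) the bound on $\|\varphi\|$ is dropped.*

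Part (b) concerns $C'$ only. Neither our proof nor that of [6] determines whether the regret constant $C$ alone can be made independent of $\gamma$.

## 6 Concluding Remarks

The guarantees of OPDOP follow from one supermartingale, three telescoping sums, and a weighted average. The linear model enters only through Lemmas 1 and 2. The remaining argument applies to any policy evaluation with values in $[0,H]$ and $V^k_{\diamond,h}=\langle Q^k_{\diamond,h},\pi^k_h\rangle$ that satisfies (7) and a bound of the form (8). At no point does it need an optimal multiplier, or a Markov policy that realizes an average of other policies.

## Appendix A. Preliminaries

We use two textbook facts.

**Hoeffding's lemma** [4, Lemma A.1]. If a random variable $\xi$ takes values in an interval of length $B$, then $\log\mathbb E e^{t\xi}\le t\,\mathbb E\xi+t^2B^2/8$ for all real $t$.

**Ville's inequality** [17]. Let $(W_k)_{k\ge1}$ be a nonnegative supermartingale with $\mathbb EW_1\le m$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, we have $W_k\le m/\epsilon$ for all $k$.

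## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 1

Let $\mathcal F_k$ be generated by the first $k-1$ episodes, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $(x_h^k,a_h^k)$. The ridge objective is a quadratic with minimizer $w^k$:
$$
J_k(w):=\|w\|^2+\sum_{\tau<k}\big(o^\tau-\langle X^\tau,w\rangle\big)^2=J_k(w^k)+\|w-w^k\|_{\Lambda^k}^2 .
$$
Define the $\mathcal F_k$-measurable variables
$$
M_k=\frac{\int e^{(J_k(w^\star)-J_k(w))/H^2}dw}{\int e^{-\|w\|^2/H^2}dw}=\frac{\exp\big(\|w^k-w^\star\|^2_{\Lambda^k}/H^2\big)}{\sqrt{\det\Lambda^k}},\qquad
N_k=\frac{\exp\big(\frac12\sum_{\tau<k}s_\tau\big)}{\det\Lambda^k}.
$$
The second expression for $M_k$ follows by a linear change of variables. We show that $M_kN_k$ is a supermartingale.

Passing from $k$ to $k+1$ multiplies the integrand in the numerator of $M_k$ by $e^{(2u\xi-u^2)/H^2}$, where
$$
u=\langle X^k,w-w^\star\rangle,\qquad \xi=o^k-\langle X^k,w^\star\rangle .
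$$
Given $\mathcal G_k$, the number $u$ is fixed, and $\xi$ has mean zero and lies in an interval of length $H$. By Hoeffding's lemma, the factor has conditional mean at most $e^{-u^2/(2H^2)}\le1$. Integrating over $w$ gives $\mathbb E[M_{k+1}\mid\mathcal G_k]\le M_k$.

Next let $z=z^k(x_h^k,a_h^k)$. Since $\Lambda^{k+1}=\Lambda^k+X^k(X^k)^\top$,
$$
\frac{\det\Lambda^k}{\det\Lambda^{k+1}}=\frac1{1+z^2}\le1-\tfrac12\min\{1,z\}^2 .
$$
Given $\mathcal F_k$, episode $k$ is a trajectory of $\pi^k$. Therefore
$$
\mathbb E[N_{k+1}\mid\mathcal F_k]\le N_k\,e^{s_k/2}(1-s_k/2)\le N_k .
$$
Because $N_{k+1}$ is $\mathcal G_k$-measurable, conditioning first on $\mathcal G_k$ yields
$$
\mathbb E[M_{k+1}N_{k+1}\mid\mathcal F_k]\le M_k\,\mathbb E[N_{k+1}\mid\mathcal F_k]\le M_kN_k .
$$

We have $M_1N_1=e^{\|w^\star\|^2/H^2}\le e^d$. Apply Ville's inequality and take logarithms. With probability at least $1-p/(4H)$, for all $k\le K+1$,
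$$
\frac{\|w^k-w^\star\|^2_{\Lambda^k}}{H^2}+\frac12\sum_{\tau<k}s_\tau\le d+\log\frac{4H}p+\frac32\log\det\Lambda^k .
$$
Since $K\ge2$, we have $4H/p\le(dT/p)^2$, and every eigenvalue of $\Lambda^k$ is at most $1+dH^2K\le(dT)^2$. The right side is thus at most $2d\ell+2\ell+3d\ell\le7d\ell\le\beta^2/H^2$. ∎

### B.2 Proof of Lemma 2

Fix $\diamond$ and put $\delta_h^k=Q^k_{\diamond,h}-\diamond_h-\mathbb P_hV^k_{\diamond,h+1}$. By (6) and Cauchy–Schwarz, each upper estimate $U^k$ exceeds its target by an amount in $[0,2\beta z^k]$. The two targets sum to $\diamond_h+\mathbb P_hV^k_{\diamond,h+1}$, which lies in the truncation interval of (3). Using $\beta\ge H$, we get at every $(x,a)$
$$
0\le\delta_h^k\le\min\{H,\,2\beta z^k_{\rm pay}+2\beta z^k_{\rm tr}\}\le2\beta\min\{1,z^k_{\rm pay}\}+2\beta\min\{1,z^k_{\rm tr}\}.\tag{10}
$$

For any policy $\pi$, telescoping in $h$ gives
$$
\begin{aligned}
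V_\diamond^\pi-\hat V_\diamond^k&=\mathbb E_\pi\sum_{h=1}^H\big(\diamond_h(x_h,a_h)+V^k_{\diamond,h+1}(x_{h+1})-V^k_{\diamond,h}(x_h)\big)\\
&=\mathbb E_\pi\sum_{h=1}^H\big(Q^k_{\diamond,h}(x_h,a_h)-V^k_{\diamond,h}(x_h)-\delta_h^k(x_h,a_h)\big).
\end{aligned}
$$
Since $\delta_h^k\ge0$, this proves (7).

For $\pi=\pi^k$, the terms $Q^k_{\diamond,h}-V^k_{\diamond,h}$ have mean zero by (3), so
$$
\hat V_\diamond^k-V_\diamond^{\pi^k}=\mathbb E_{\pi^k}\sum_{h=1}^H\delta_h^k(x_h,a_h).
$$
Sum over $k$ and apply (10). By Cauchy–Schwarz and (6) with $k=K+1$, each of the $2H$ regressions for $\diamond$ contributes at most
$$
2\beta\sum_{k=1}^K\sqrt{s_k}\le2\beta\Big(K\sum_{k=1}^Ks_k\Big)^{1/2}\le\frac{2\sqrt2\,\beta^2\sqrt K}{H}.
$$
As $4\sqrt2\le6$, this proves (8). ∎

### B.3 Proof of Lemma 3

Split each summand of (9) as
$$
\begin{aligned}
\mathcal L(\pi,Y^k)-\mathcal L(\pi^k,y)={}&\big[V_r^\pi-\hat V_r^k+Y^k(V_g^\pi-\hat V_g^k)\big]+\big[(Y^k-y)(\hat V_g^k-b)\big]\\
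&+\big[\hat V_r^k-V_r^{\pi^k}+y(\hat V_g^k-V_g^{\pi^k})\big].
\end{aligned}
$$
By (8), the third bracket sums over $k$ to at most $6(1+y)\beta^2\sqrt K$.

*The first bracket.* Fix $(h,x)$ and suppress it from the notation. We have $0\le q^k\le(1+\chi)H\le B:=3H^2/\gamma$. By Hoeffding's lemma, the normalizer $Z^k=\langle\tilde\pi^k,e^{\alpha q^k}\rangle$ in (1) satisfies
$$
\log Z^k\le\alpha\langle\tilde\pi^k,q^k\rangle+\frac{\alpha^2B^2}8\le\alpha\langle\pi^k,q^k\rangle+\frac{\alpha B}K+\frac{\alpha^2B^2}8 .
$$
Also $\tilde\pi^k\ge(1-1/K)\pi^k\ge e^{-2/K}\pi^k$. Iterating (1) from the uniform policy gives, for every action $a$,
$$
1\ge\pi^{K+1}(a)\ge\frac{e^{-2}}{|\mathcal A|}\prod_{k=1}^K\frac{e^{\alpha q^k(a)}}{Z^k}.
$$
Taking logarithms,
$$
\sum_{k=1}^K\big(q^k(a)-\langle\pi^k,q^k\rangle\big)\le R:=\frac{2+\log|\mathcal A|}\alpha+B+\frac{\alpha KB^2}8 .
$$
This holds at every $(h,x,a)$, and $\langle\pi_h^k,q_h^k\rangle=V^k_{r,h}+Y^kV^k_{g,h}$. By (7) and $Y^k\ge0$, the first bracket therefore sums to at most $HR$.

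*The second bracket.* Projection onto $[0,\chi]$ does not increase the distance to $y$, and $|\hat V_g^k-b|\le H$. Hence (2) gives
$$
(Y^{k+1}-y)^2\le(Y^k-y)^2-2\eta(Y^k-y)(\hat V_g^k-b)+\eta^2H^2 .
$$
Telescoping from $Y^1=0$, the second bracket sums to at most
$$
\frac{y^2}{2\eta}+\frac{\eta KH^2}2\le\frac{(\chi^2+H^2)\sqrt K}2 .
$$

*Constants.* Put $D=H^3\sqrt{K\log|\mathcal A|}$. Since $\log|\mathcal A|\ge2/3$ and $K\ge2$,
$$
HR\le\Big(4+\frac3\gamma+\frac9{8\gamma^2}\Big)D,\qquad\frac{(\chi^2+H^2)\sqrt K}2\le\Big(1+\frac3{\gamma^2}\Big)D .
$$
Using $2/\gamma\le1+\gamma^{-2}$, these add up to at most $7(1+\gamma^{-2})D$. This proves (9). ∎

## Appendix C. Proof of Proposition 1

Take $H=1$, $d=2$, and one state, with $\psi\equiv1$ and $\theta_1=1$. The transition regressions contribute zero because $V^k_{\diamond,2}=0$. We omit $h$ and $x$ from the notation. Every feature below is a multiple of a coordinate vector $\mathbf e_1$ or $\mathbf e_2$, so $\Lambda^k$ is diagonal.

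**(a) The step size.** Take two actions with $\varphi(1)=\mathbf e_1$ and $\varphi(2)=\mathbf e_2$. Let $\theta_r=\theta_g=\mathbf e_1$ and $b=\gamma=p=1/2$. Then $0\le q^k\le5$ and $\alpha\le1/K$, so (1) gives $\pi^{k+1}(2)\ge e^{-7/K}\pi^k(2)$. On every run,
$$
\mathrm{Regret}(K)=\sum_{k=1}^K\pi^k(2)\ge e^{-7}K/2 ,
$$
whereas (5) would give $O(\sqrt K\log K)$.

**(b) The Slater constant.** Let $K$ be large, $p=1/2$, $\gamma=K^{-1/3}$, and $b=3\gamma$. Take $\varphi(1)=\mathbf e_1$, $\varphi(2)=4\gamma\mathbf e_2$, $\theta_r=\mathbf e_1$, and $\theta_g=\mathbf e_2$. Action 2 satisfies the constraint with margin $\gamma$.

After $n$ plays of action 1, we have $Q_r^k(1)=\min\{1,\,n/(n+1)+\beta/\sqrt{n+1}\}=1$. On the other hand, $Q^k_\diamond(2)\le4\gamma(1+\beta)$ and $Y^k\le K\eta b=3\gamma\sqrt K$. Hence
$$
q^k(2)\le4\gamma(1+\beta)(1+3\gamma\sqrt K)=O\big(K^{-1/6}\sqrt{\log K}\big).
$$
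For large $K$, this gives $q^k(2)<1\le q^k(1)$, so (1) keeps $\pi^k(2)\le1/2$ for all $k$. On every run, $\mathrm{Violation}(K)\ge K(3\gamma-2\gamma)=K^{2/3}$, which is not $O(\sqrt K\log K)$.

**(c) The feature bound.** Let $m$ be a large integer, $K=m^3$, $n=m^2$, and $p=K^{-m}$. Choose nested sets
$$
\mathcal A=\mathcal A_0\supset\mathcal A_1\supset\dots\supset\mathcal A_n=\{a^\star\},\qquad|\mathcal A_j|=(2K)^{n-j}.
$$
Put $\varphi(a^\star)=\mathbf e_1$, and $\varphi(a)=K^j\mathbf e_2$ for $a\in\mathcal A_j\setminus\mathcal A_{j+1}$. Let $\theta_r=\theta_g=\mathbf e_1$ and $b=\gamma=1/2$. For large $m$, we have $\log|\mathcal A|\le\ell^2$ and $\beta^2\ge m+2$.

Divide the episodes into consecutive blocks $j=0,\dots,n-1$ of length $m$. Call an episode in block $j$ *early* if its action lies in $\mathcal A_{j+1}$. Suppose that episode $k$ is in block $j$ and that no previous episode was early. Then $a^\star$ has not been played, and
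$$
\Lambda^k_{22}\le1+K\cdot K^{2j-2}+mK^{2j}\le\beta^2K^{2j}.
$$
So far, every action in $\mathcal A_j$ has therefore had ridge prediction $0$ and bonus at least $1$, and hence $Q_r=Q_g=1$ in every episode. By (1), $\pi^k$ is constant on $\mathcal A_j$, which implies $\pi^k(\mathcal A_{j+1})\le1/(2K)$.

It follows that, with probability at least $1/2$, no episode is early. In that case $\pi^k(a^\star)\le1/(2K)$ for all $k$, and $\mathrm{Regret}(K)\ge K-1/2$. But (5) would give $O(K^{5/6}\log K)$ with probability at least $1-p>1/2$. ∎
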